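\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amssymb,amsmath,amsthm,enumerate}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pp}{\mathcal{P}_+}
\newcommand{\St}{\mathcal{S}}
\newcommand{\LL}{\mathcal{L}}
\DeclareMathOperator{\argmin}{argmin}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{Alg}{Algorithm}[section]

\title{The instantaneous limit of strongly coupled elapsed time networks: barrier selection and a Maxwell rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under strong excitation the elapsed time equation with instantaneous transmission is ill-posed, because the activity solves a fixed-point equation with several roots. We study how the underlying network chooses among them. Consider $K$ neurons with an exponential delay kernel of width $\eps$, a bounded firing coefficient that is nondecreasing in age, and an initial density that is able to fire at every activity level. When $\eps\to0$ and $K\eps\to\infty$, we prove that every limit obeys a selection rule given by an explicit potential and by the number $\Lambda=\lim\log K/(K\eps)$. For $\Lambda=\infty$ the activity is distributed on the global minimizers of the potential. For product coefficients $\varphi(N)q(s)$ with $q(0+)=0$, such as an absolute refractory period, this Maxwell rule defines a globally well-posed problem at every coupling strength. The network converges to its solution, and for bounded data so does an upwind scheme, with order $1/2$ in the Kolmogorov distance. For smooth excitatory coefficients vanishing at age zero, uniqueness holds while there are at most two minimizers and they are nondegenerate. For bistable product coefficients there is a sharp threshold $\Lambda_c$. The Maxwell rule holds for $\Lambda\ge\Lambda_c$, while for $0<\Lambda<\Lambda_c$ the limits solve the instantaneous equation and jump at levels that depend on $\Lambda$.
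\end{abstract}

\section{Introduction}

Structured population equations describe a large assembly of neurons through the distribution of a few internal variables. In the elapsed time model of Pakdaman, Perthame and Salort \cite{PPS1,PPS2} the only variable is the age $s$, the time since the last spike. Its \textit{Instantaneous Transmission Model} is
\begin{equation}\label{ITM}\tag{ITM}
\begin{cases}
\partial_tn+\partial_sn+p(s,N(t))n=0,&t>0,\ s>0,\\
N(t)=n(t,0)=\int_0^\infty p(s,N(t))n(t,s)\,\dd s,&t>0,\\
n(0,s)=n^0(s),&s\ge0.
\end{cases}
\end{equation}
Here $n(t)$ is the probability density of ages, $N$ is the discharging flux and $p$ is the firing coefficient. The network is excitatory if $p$ increases with $N$ and inhibitory if it decreases. The usual examples are $p=\varphi(N)\chi_{\{s>\sigma\}}$ and $p=\chi_{\{s>\sigma(N)\}}$. With the notation
\[
F_m(x):=\int_0^\infty p(s,x)\,m(\dd s),
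\]
the boundary condition says that $N(t)$ is a fixed point of $F_{n(t)}$.

The theory is well developed when this fixed point is unique. We refer to \cite{PPS1,CY,MQW} for weak or saturated nonlinearities and to \cite{PRS} for inhibitory networks. Sep\'ulveda, Torres and Villada \cite{STV} proved well-posedness and convergence of an upwind scheme when $\sup\partial_Np<1$. They also observed that a continuous solution can be prolonged while the invertibility condition $F_{n(t)}'(N(t))\neq1$ holds. Under strong excitation, however, one datum can have several solutions and $N$ can jump \cite{PPS2,TCPS,STV}. The equation does not say when to jump, nor to which root.

One remedy is to replace the argument $N$ of $p$ by a delayed activity $X=\alpha*N$. The resulting \textit{Distributed Delay Model} is well-posed, and for a fixed kernel $\alpha$ it is the mean-field limit of a network of spiking neurons \cite{Che,Qui}. The paper \cite{STV} ends by asking whether instantaneous transmission is a good approximation of the neural dynamics, and which solution is recovered when $\alpha$ tends to a Dirac mass.

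We address these questions at the level of the network itself, for the kernel $\alpha(t)=\eps^{-1}e^{-t/\eps}$ used in \cite{PPS1,STV}. The \textit{Finite Network Model} is the Markov process of the ages $S^1,\dots,S^K$ and the activity $X^K$ given by
\begin{equation}\label{FNM}\tag{FNM}
\begin{cases}
\dot S^i=1,\quad \eps\dot X^K=-X^K&\text{between spikes},\\
S^i\to0,\quad X^K\to X^K+\frac1{K\eps}&\text{at rate }p(S^i,X^K),\\
X^K_0=0.
\end{cases}
\end{equation}
The number of spikes in one delay window is of order $L:=K\eps$. We let $K\to\infty$ with
\begin{equation}\label{scaling}
\eps\to0,\qquad L\to\infty,\qquad \frac{\log K}{K\eps}\to\Lambda\in[0,\infty].
\end{equation}
Formally, the first two conditions lead to \eqref{ITM}, and $\Lambda$ plays no role. We show that $\Lambda$ decides which solutions appear.

\begin{enumerate}[1.]
\item \textit{Selection} (Theorem \ref{thm:limit}). Let $p$ be bounded, nondecreasing in age and continuous in the activity in the sense of (H) below, and let $F_{n^0}>0$. The fixed points of $F_m$ are the critical points of an explicit potential $V_m$. In every limit, the activity only occupies wells of $V_{n(t)}$ of depth at least $\Lambda$, and it never climbs by more than $\Lambda$.
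\item \textit{Well-posedness} (Theorems \ref{thm:wp}, \ref{thm:smooth} and \ref{thm:num}). For $\Lambda=\infty$ the activity is distributed on the global minimizers of $V_{n(t)}$. If $p=\varphi(N)q(s)$ with $q(0+)=0$, this problem has a unique global solution $(n,N)$, which depends continuously on the datum and is the limit of the network. The function $\varphi$ is only assumed continuous and bounded between two positive constants, and no genericity is required of the datum. For bounded data an upwind scheme converges with order $1/2$, through the jumps. For smooth excitatory coefficients that vanish at age zero but are not products, we prove uniqueness as long as there are at most two minimizers and they are nondegenerate.
\item \textit{A sharp transition} (Theorem \ref{thm:bistable}). For bistable product coefficients, the network follows this solution for all $\Lambda$ above an explicit $\Lambda_c$, and then its limit need not solve \eqref{ITM}. For $0<\Lambda<\Lambda_c$ every limit solves \eqref{ITM}, with jump levels that depend on $\Lambda$. For Example 2 of \cite{STV}, a continuum of different solutions with the same datum are limits of networks.
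\end{enumerate}

The underlying mechanism is known in other settings. The function $V_m$ is a quasi-potential in the sense of Freidlin and Wentzell \cite{FW}. Freidlin \cite{Fre} showed that logarithmically small noise in the fast variable of a finite-dimensional slow-fast system creates new oscillations and equilibria. See also \cite{MVE}, and \cite{DV} for Markov chains. Herrmann, Niethammer and Vel\'azquez \cite{HNV} derived hysteresis thresholds that depend on a Kramers parameter for a driven Fokker--Planck equation, and described formally the regime in which the loop closes. In our problem the slow variable is a measure transported by a renewal equation, the coefficient may be discontinuous, and the wells may be degenerate. We treat this with occupation measures, as in \cite{Kur}, and one family of exponential test functions. The uniqueness proof combines the monotonicity behind Filippov's uniqueness theorem for sliding motions \cite{Fil} with an integration by parts in the control, in the spirit of \cite{Sus}. To our knowledge, neither a microscopic selection rule nor a global uniqueness theorem was available for the instantaneous model with several fixed points.

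Section \ref{sec:FNM} derives the selection rule from \eqref{FNM}. Section \ref{sec:MTM} treats the well-posedness and the discretization of the case $\Lambda=\infty$. Section \ref{sec:bi} describes bistable networks and gives two examples.

\section{Finite Network Model (FNM)}\label{sec:FNM}

\subsection{The selection rule}

We write $\R^+=[0,\infty)$ and assume throughout:
\begin{enumerate}
\item[(H)] $p\colon\R^+\times\R^+\to[0,p_1]$ is Borel and nondecreasing in $s$, and $x\mapsto p(\cdot,x)$ is continuous with values in $L^1_{\rm loc}(\R^+)$.
\end{enumerate}
This covers $\varphi(N)\chi_{\{s>\sigma(N)\}}$ with $\varphi,\sigma$ continuous and $\varphi$ bounded. If $m$ is a probability density then $F_m$ is continuous. We denote by $\Pp$ the set of probability densities $m$ with $F_m>0$ on $\R^+$. We use the Kolmogorov distance between probability measures,
\[
d(m,m'):=\sup_{s\ge0}|m((s,\infty))-m'((s,\infty))|.
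\]
The space $(\Pp,d)$ is separable. For $f$ of bounded variation we have
\begin{equation}\label{BV}
\Big|\int f\,\dd(m-m')\Big|\le TV(f)\,d(m,m'),\qquad\text{hence}\qquad\|F_m-F_{m'}\|_\infty\le p_1d(m,m').
\end{equation}

\begin{lemma}\label{lem:lin}
Let $k(t,s)$ be measurable with values in $[0,p_1]$, and let $n^0$ be a probability density. The problem
\begin{equation}\label{lin}
\partial_tn+\partial_sn+kn=0,\qquad n(t,0)=N(t):=\int_0^\infty kn\,\dd s,\qquad n(0)=n^0
\end{equation}
has a unique weak solution. It belongs to $\mathcal C(\R^+,L^1)$, has mass one and is given by the method of characteristics. Moreover
\begin{equation}\label{bounds}
0\le n(t,s)\le n^0(s-t)\chi_{\{s>t\}}+p_1\chi_{\{s<t\}},\qquad F_{n(t)}\ge e^{-p_1t}F_{n^0}.
\end{equation}
\end{lemma}

\begin{proof}
This is the classical linear theory \cite{Per,PPS1}. The last bound follows from the inequality $n(t,s+t)\ge e^{-p_1t}n^0(s)$ and the monotonicity of $p$.
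\end{proof}

The function $\Phi(\theta):=\int_0^1e^{\theta r}\dd r=(e^\theta-1)/\theta$ is an increasing diffeomorphism from $\R$ onto $(0,\infty)$, with $\Phi(0)=1$. Let $\Theta:=\Phi^{-1}$. For $m\in\Pp$ we define the \textit{potential}
\begin{equation}\label{V}
V_m(x):=\int_1^x\Theta\Big(\frac{y}{F_m(y)}\Big)\dd y,\qquad x>0.
\end{equation}
Its derivative has the sign of $x-F_m(x)$. Thus its critical points are the fixed points of $F_m$. It decreases near $0$ and increases beyond $p_1$, so it attains its minimum.

We write $[y,z]$ for the segment joining $y$ and $z$, in either order. A fixed point $z$ of $F_m$ is called \textit{$\Lambda$-stable} if
\[
\max_{[y,z]}V_m-V_m(z)\ge\Lambda\qquad\text{for every }y>0\text{ with }V_m(y)<V_m(z).
\]
These points form a closed set $\St_\Lambda(m)$. In particular $\St_0(m)$ contains all fixed points, and $\St_\infty(m)=\argmin V_m$.

The activity may oscillate rapidly, so its limit is a measurable family $(\nu_t)$ of probability measures on $\R^+$. We identify it with the measure $\nu=\nu_t(\dd x)\dd t$. In agreement with $X^K_0=0$, we set $\nu_t=\delta_0$ for $t<0$. For distinct $y,z>0$, let $J(y,z)$ be the component of $\R^+\setminus\{y\}$ that does not contain $z$. We say that $\nu$ \textit{passes from $y$ to $z$ at time $t$} if every open interval $I\ni t$ contains a time $r$ such that $\nu$ gives positive mass to both sets
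\[
(I\cap(-\infty,r))\times J(y,z)\qquad\text{and}\qquad(I\cap(r,\infty))\times J(z,y).
\]

\begin{definition}\label{def}
Let $n^0\in\Pp$. A pair $(n,\nu)$ is a $\Lambda$-solution if $n$ solves \eqref{lin} with $k(t,s)=\int p(s,x)\nu_t(\dd x)$ and
\begin{enumerate}[(i)]
\item $\nu_t$ is concentrated on $\St_\Lambda(n(t))$ for a.e.\ $t>0$;
\item $V_{n(t)}(z)-V_{n(t)}(y)\le\Lambda$ whenever $\nu$ passes from $y$ to $z$ at a time $t\ge0$.
\end{enumerate}
\end{definition}

By \eqref{bounds} we have $n(t)\in\Pp$, so the definition makes sense. Condition (i) gives $N(t)=\int F_{n(t)}\,\dd\nu_t=\int x\,\nu_t(\dd x)$. Hence, if $\nu_t$ is a Dirac mass for a.e.\ $t$, then $(n,N)$ is a weak solution of \eqref{ITM}.

\subsection{Instantaneous limit of FNM}

Let $\mu^K_t:=\frac1K\sum_i\delta_{S^i_t}$ and $\nu^K:=\delta_{X^K_t}(\dd x)\dd t$, and let $KZ^K_t$ be the number of spikes in $[0,t]$.

\begin{theorem}\label{thm:limit}
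Assume (H) and \eqref{scaling}, and let $\mu_0^K$ converge narrowly in probability to $n^0\in\Pp$. Every subsequence has a further subsequence which can be realized on one probability space so that, almost surely and for all $T>0$,
\begin{equation}\label{conv}
\sup_{t\le T}\Big(d(\mu^K_t,n(t))+\Big|Z^K_t-\int_0^tN\Big|\Big)\to0
\end{equation}
and $\nu^K\to\nu$ narrowly on $[0,T]\times\R^+$, where $(n,\nu)$ is a possibly random $\Lambda$-solution. In particular, global $\Lambda$-solutions exist for every $\Lambda\in[0,\infty]$ and $n^0\in\Pp$.
\end{theorem}

\begin{remark}
If $p$ is also Lipschitz with $\sup\partial_Np<1$, then each $F_m$ has one fixed point, which depends continuously on $m$. The network then converges to the solution of \cite[Theorem 2.1]{STV} whenever $\eps\to0$ and $K\eps\to\infty$.
\end{remark}

The proof rests on three lemmas. The first gives compactness.

\begin{lemma}\label{lem:comp}
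The convergences of Theorem \ref{thm:limit} hold for a pair $(n,\nu)$ that solves \eqref{lin} with $k=\int p(\cdot,x)\nu_t(\dd x)$.
\end{lemma}

\begin{proof}
For $\phi\in\mathcal C^1_b(\R^+)$ we have
\begin{equation}\label{mart}
\langle\mu^K_t,\phi\rangle=\langle\mu^K_0,\phi\rangle+\int_0^t\big\langle\mu^K_r,\phi'+p(\cdot,X^K_r)(\phi(0)-\phi)\big\rangle\dd r+M^K_t,
\end{equation}
where $M^K$ is a martingale with $\E\sup_{t\le T}|M^K_t|^2\le16p_1T\|\phi\|_\infty^2/K$. The integrand is bounded, and $S^i_t\le S^i_0+t$ gives compact containment. By Jakubowski's criterion \cite{Jak}, $(\mu^K)$ is tight in the Skorokhod space, and its limits are narrowly continuous in time. Since $\eps\frac{\dd}{\dd t}\E X^K_t\le p_1-\E X^K_t$, we have $\E X^K_t\le p_1$, so $(\nu^K)$ is tight as well.

By Skorokhod's representation we may assume $(\mu^K,\nu^K)\to(\mu,\nu)$ almost surely. The time marginal of $\nu$ is the Lebesgue measure. The process $Z^K_t-\int_0^tF_{\mu^K_r}(X^K_r)\dd r$ is a martingale with variance at most $p_1t/K$. After a further extraction, it tends to zero locally uniformly, almost surely. The same holds for $M^K$, for a countable dense family of $\phi\in\mathcal C^1_c(\R^+)$.

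A neuron with age in $(s_1,s_2)$ at time $t$ either had its initial age in $(s_1-t,s_2-t)$, or fired in $(t-s_2,t-s_1)\cap[0,t]$. The limits of $Z^K$ are $p_1$-Lipschitz. Hence $\mu_t$ has a density $n(t)$ satisfying the first bound in \eqref{bounds}. Narrow convergence to a measure without atoms implies convergence for $d$. Applying this along convergent sequences of times, we find that $n$ is $d$-continuous and that $\sup_{t\le T}d(\mu^K_t,n(t))\to0$.

For $\phi\in\mathcal C^1_c(\R^+)$, the variation of $p(\cdot,x)(\phi(0)-\phi)$ is bounded uniformly in $x$. By \eqref{BV} we may replace $\mu^K_r$ by $n(r)$ in the corresponding term of \eqref{mart}. The function $(r,x)\mapsto\langle n(r),p(\cdot,x)(\phi(0)-\phi)\rangle$ is bounded and continuous, so we can pass to the limit in $\nu^K$. This yields the weak form of \eqref{lin}. In the same way $Z^K_t\to\int_0^t\!\int F_{n(r)}\,\dd\nu_r\,\dd r=\int_0^tN$, locally uniformly.
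\end{proof}

For a bounded $\mathcal C^1$ function $g$ with $xg'(x)$ bounded, $g(X^K_t)-\int_0^t\LL_{\mu^K_r}g(X^K_r)\dd r$ is a martingale, where
\begin{equation}\label{gen}
\eps\LL_\mu g(x)=LF_\mu(x)\big(g(x+\tfrac1L)-g(x)\big)-xg'(x).
\end{equation}
The next lemma is the key step. Its test function works for all $\mu$ in a fixed neighbourhood of $m$, so the ages never have to be frozen.

\begin{lemma}\label{lem:test}
Let $m\in\Pp$ and $c>0$, and let $y,z>0$ be distinct. Put
\[
h:=V_m(z)-V_m(y),\qquad H:=\max_{[y,z]}V_m-V_m(y).
\]
There exist $C,\delta>0$, an open interval $O\ni z$ and, for all large $K$, a function $g$ as above such that
\begin{enumerate}[(a)]
\item $0\le g\le Ce^{LH}$;
\item $g\le1$ on $J(y,z)$ and $g\ge e^{L(h-c)}$ on $J(z,y)$;
\item $\eps\LL_\mu g\le C-e^{L(h-c)}\chi_O$ on $\R^+$ whenever $d(\mu,m)\le\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $V=V_m$ and $\eta=c/(4|z-y|)$. Let $W$ be the primitive, vanishing at $y$, of the bounded function
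\[
w=\begin{cases}1&\text{on }[0,y),\\V'-\eta&\text{on }[y,z],\\\min(V',0)-\eta&\text{on }(z,\infty),\end{cases}
\qquad\text{or}\qquad
w=\begin{cases}\max(V',0)+\eta&\text{on }[0,z),\\V'+\eta&\text{on }[z,y],\\-1&\text{on }(y,\infty),\end{cases}
\]
according to whether $y<z$ or $z<y$. Set $g(x)=\int_0^xe^{LW}$ in the first case and $g(x)=\int_x^\infty e^{LW}$ in the second.

In both cases $W(x)=V(x)-V(y)-\eta|x-y|$ on $[y,z]$, and $W$ decreases at least linearly away from this segment. This gives (a). On $J(y,z)$ we have $W=-|x-y|$, so $g\le1/L$ there. Since $W(z)=h-c/4$, we have $W\ge h-c/2$ on an open interval $O\ni z$ whose closure avoids $y$. This gives (b) for large $L$.

By \eqref{gen}, $\eps\LL_\mu g=e^{LW}B$ in the first case and $\eps\LL_\mu g=-e^{LW}B$ in the second, where
\[
B(x):=F_\mu(x)\int_0^1e^{L(W(x+r/L)-W(x))}\dd r-x.
\]
The integral lies between the infimum and the supremum of $\Phi(w)$ on $[x,x+1/L]$. By definition, $F_m(x)\Phi(V'(x))=x$.

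Let $y<z$. On $[y,\infty)$ we have $w\le V'-\eta$, and the continuous function $F_m\Phi(V'-\eta)-x$ is negative. Also $B(x)\le p_1\Phi(\|w\|_\infty)-x$ everywhere. By compactness and \eqref{BV}, there are $\delta,c_1>0$ such that $B\le-c_1$ on $[y,\infty)$ when $d(\mu,m)\le\delta$ and $L$ is large. On $[0,y)$ we have $e^{LW}B\le p_1\Phi(\|w\|_\infty)$.

Let $z<y$. On $[0,y]$ we have $w\ge\underline w:=\max(V'+\eta,-\|w\|_\infty)$. The function $\underline w$ is continuous up to $0$, and $F_m\Phi(\underline w)-x>0$ on $[0,y]$. As before, $B\ge c_1$ on $[0,y-1/L]$. For $x>y-1/L$ we have $-e^{LW}B\le xe^{LW(x)}\le C$.

In both cases $\eps\LL_\mu g\le C$ everywhere and $\eps\LL_\mu g\le-c_1e^{L(h-c/2)}$ on $O$, which proves (c).
\end{proof}

\begin{lemma}\label{lem:prob}
Let $m\in\Pp$. For $I=[t_1,t_2]\subset\R^+$ and $\delta>0$, let $\Omega^K$ be the event that $d(\mu^K_t,m)\le\delta$ for all $t\in I$.
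\begin{enumerate}[(a)]
\item If $z\in\R^+\setminus\St_\Lambda(m)$, there are $\delta>0$ and an open neighbourhood $O$ of $z$ in $\R^+$ such that $\E[\chi_{\Omega^K}\nu^K(I\times O)]\to0$ for every $I$.
\item If $V_m(z)-V_m(y)>\Lambda$, there is $\delta>0$ with the following property. For every $I$, the probability that $\Omega^K$ occurs and that, during $I$, $X^K$ visits $J(y,z)$ and later $J(z,y)$ tends to zero.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\tau:=t_2\wedge\inf\{t\ge t_1:d(\mu^K_t,m)>\delta\}$, so that $\tau=t_2$ on $\Omega^K$. Since $\log(1/\eps)=\log K-\log L$, we have $L^{-1}\log(1/\eps)\to\Lambda$.

(a) Suppose first that $F_m(z)\ne z$. Choose $\delta$ and an interval around $z$ on which $|F_m(x)-x|\ge2p_1\delta$. Take $g$ independent of $K$, with $g'$ continuous, supported in this interval and of the sign of $x-F_m(x)$, and with $|g'|\ge1$ on a neighbourhood $O$ of $z$. For $d(\mu,m)\le\delta$ we have, uniformly in $x$,
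\[
\eps\LL_\mu g=(F_\mu-x)g'+o(1)\le o(1)-p_1\delta\chi_O.
\]
Optional stopping gives $p_1\delta\,\E\int_{t_1}^\tau\chi_O(X^K_t)\dd t\le2\eps\|g\|_\infty+o(1)\to0$.

If $F_m(z)=z$, there is $y$ such that $h>0$ and $H-h<\Lambda$, in the notation of Lemma \ref{lem:test}. That lemma and optional stopping give
\[
\E\int_{t_1}^\tau\chi_O(X^K_t)\dd t\le C\eps e^{L(H-h+c)}+C|I|e^{-L(h-c)}.
\]
Both terms tend to zero when $c$ is small.

(b) Use Lemma \ref{lem:test} with $c<h-\Lambda$. Let $\tau_1$ be the entrance time in $J(y,z)$ after $t_1$, and $\tau_2$ the entrance time in $J(z,y)$ after $\tau_1$. Then
\[
e^{L(h-c)}\,\mathbb P(\tau_2\le\tau)\le\E\big[\chi_{\{\tau_1\le\tau\}}\,g(X^K_{\tau_2\wedge\tau})\big]\le1+C|I|/\eps\le e^{L(\Lambda+o(1))}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
Let $(n,\nu)$ be given by Lemma \ref{lem:comp}. If $\sup_{t\in I}d(n(t),m)<\delta$, then $\Omega^K$ occurs for all large $K$.

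For (i), consider the set of pairs $(m,z)$ with $z\notin\St_\Lambda(m)$. By separability it is covered by countably many of the open sets $\{d(\cdot,m)<\delta\}\times O$ of Lemma \ref{lem:prob}(a). Fix one of them, and an interval $I$ with rational endpoints. The portmanteau theorem and Fatou's lemma show that $\nu(I\times O)=0$ almost surely on the event $\sup_Id(n(t),m)<\delta$. Since $n$ is continuous, the set $\{(t,z):z\notin\St_\Lambda(n(t))\}$ is almost surely covered by countably many $\nu$-null sets.

For (ii), a violation persists when $y$ and $z$ are moved slightly towards each other, so we may take them rational. Cover $\{m:V_m(z)-V_m(y)>\Lambda\}$ by countably many of the open balls of Lemma \ref{lem:prob}(b). Suppose that (ii) fails at time $t$. Then $n$ stays in one of these balls during a rational interval $I$ which is a neighbourhood of $t$ in $\R^+$. By the portmanteau theorem, for all large $K$ the process $X^K$ visits $J(y,z)$ and later $J(z,y)$ during $I$. When $t=0$ and $y<z$, the first visit is provided by $X^K_0=0$. By Lemma \ref{lem:prob}(b) and Fatou's lemma, each of these countably many events has probability zero.

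Finally, every $\Lambda\in[0,\infty]$ is attained by some sequence satisfying \eqref{scaling}, and we may take independent initial ages of law $n^0$. This gives existence.
\end{proof}

The limit can deviate from \eqref{ITM} only when two wells have exactly the same height.

\begin{corollary}
For a $\Lambda$-solution and a.e.\ $t>0$, the potential $V_{n(t)}$ is constant on the support of $\nu_t$.
\end{corollary}

\begin{proof}
Almost every $t$ is a density point of $\{r:\nu_r(O)>0\}$ for each rational interval $O$ with $\nu_t(O)>0$. Take such a $t$ at which (i) holds, and let $y,z$ be in the support of $\nu_t$. Then $\nu$ passes at time $t$, in both directions, between any two interior points of $[y,z]$. By (ii), the oscillation of $V_{n(t)}$ on $[y,z]$ is at most $\Lambda$. If $V_{n(t)}(y)<V_{n(t)}(z)$, it follows that $z\notin\St_\Lambda(n(t))$, contrary to (i).
\end{proof}

\section{Maxwell Transmission Model (MTM)}\label{sec:MTM}

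For $\Lambda=\infty$ condition (ii) is empty, and Definition \ref{def} becomes
\begin{equation}\label{MTM}\tag{MTM}
\begin{cases}
\partial_tn+\partial_sn+n\int p(s,x)\,\nu_t(\dd x)=0,\\
N(t)=n(t,0)=\int x\,\nu_t(\dd x),\qquad\operatorname{supp}\nu_t\subset\argmin V_{n(t)},\\
n(0)=n^0.
\end{cases}
\end{equation}
Two activity levels can coexist only if the integral of $\Theta(x/F_{n(t)}(x))$ between them vanishes. This is an equal-area rule, as in Maxwell's construction for phase transitions.

\subsection{Well-posedness of MTM}

Our main uniqueness result concerns product coefficients:
\begin{enumerate}
\item[(P)] $p(s,x)=\varphi(x)q(s)$, where $\varphi$ is continuous with $0<p_0\le\varphi\le p_1$, and $q\colon\R^+\to[0,1]$ is nondecreasing with $q(0+)=0$.
\end{enumerate}
We set $A[m]:=\int qm\,\dd s$. Then $F_m=A[m]\varphi$, and $m\in\Pp$ means $A[m]>0$. For $q=\chi_{\{s>\sigma\}}$, the number $A[m]$ is the fraction of neurons that are not refractory.

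\begin{theorem}\label{thm:wp}
Assume (P) and $n^0\in\Pp$. Then \eqref{MTM} has a global solution, and the pair $(n,N)$ is unique. For each $T>0$ there is $C=C(T,p,n^0)$ such that the solution $(\hat n,\hat N)$ with any datum $\hat n^0\in\Pp$ satisfies
\[
\sup_{t\le T}\Big(d(\hat n(t),n(t))+\Big|\int_0^t(\hat N-N)\Big|\Big)\le C\,d(\hat n^0,n^0).
\]
Under the assumptions of Theorem \ref{thm:limit} with $\Lambda=\infty$, the convergence \eqref{conv} holds in probability for the whole sequence.
\end{theorem}

Without the product structure we obtain a continuation criterion. It extends the invertibility criterion of \cite{STV} through jumps and through intervals on which two activity levels coexist.

\begin{theorem}\label{thm:smooth}
Assume (H), and let $p$ be $\mathcal C^1$ with bounded derivatives, $\partial_xp\ge0$ and $p(0,\cdot)=0$. Let $(n,\nu)$ solve \eqref{MTM} with $n^0\in\Pp$. Suppose that for each $t\in[0,T)$ the potential $V_{n(t)}$ has at most two global minimizers, and that $F_{n(t)}'\ne1$ at each of them. Then $(n,\nu)$ is the only solution on $[0,T]$ with datum $n^0$. Under the assumptions of Theorem \ref{thm:limit} with $\Lambda=\infty$, \eqref{conv} holds in probability on this interval.
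\end{theorem}

The activity is a discontinuous function of $n$, so a direct contraction argument is not available. The next lemma shows that $n$ only depends on the primitive of the discontinuous part of the rate.

\begin{lemma}\label{lem:ibp}
Let $n_1,n_2$ solve \eqref{lin} on $[0,T]$ with rates $k_1,k_2$ valued in $[0,p_1]$, where $k_1$ is nondecreasing in $s$. Assume $k_1-k_2=v(t)b(t,s)+e(t,s)$ with $v,b,e$ bounded. Assume also that there is a continuous function $\omega$ such that
\begin{equation}\label{omega}
p_1\|b\|_\infty h+\int_0^\infty|b(t+h,s+h)-b(t,s)|\,n_2(t,s)\,\dd s\le\omega(t+h)-\omega(t)
\end{equation}
for $0\le t\le t+h\le T$. Put
\[
U(t)=\int_0^tv,\qquad D(t,s)=\int_s^\infty(n_1-n_2)(t),\qquad R(t,s)=\int_s^\infty(bn_2)(t),
\]
and $d_t=d(n_1(t),n_2(t))=\sup_s|D(t,s)|$. Then
\begin{equation}\label{ibp}
D(t,s)=-U(t)R(t,s)+U(t-s)R(t-s,0)\chi_{\{s<t\}}+E(t,s),
\end{equation}
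where
\[
|E(t,s)|\le d_0+\int_0^t\big(p_1d_r+\|e(r,\cdot)\|_\infty\big)\dd r+\int_0^t|U|\,\dd\omega.
\]
\end{lemma}

\begin{proof}
Let $t_0=\max(t-s,0)$ and $s_r=s-t+r$. Integration along characteristics gives
\[
D(t,s)=D(t_0,s_{t_0})-\int_{t_0}^t\int_{s_r}^\infty\big(k_1(n_1-n_2)+en_2\big)\,\dd s'\,\dd r-\int_{t_0}^tv(r)R(r,s_r)\,\dd r.
\]
The first term vanishes if $s<t$, by conservation of mass, and is bounded by $d_0$ otherwise. By \eqref{BV}, the inner integral is bounded by $p_1d_r+\|e(r,\cdot)\|_\infty$. Next, $n_2(t+h,s+h)$ equals $n_2(t,s)$ times a factor in $[1-p_1h,1]$. Hence \eqref{omega} gives
\begin{equation}\label{Rvar}
|R(t+h,s+h)-R(t,s)|\le\omega(t+h)-\omega(t).
\end{equation}
We conclude by integrating the last term by parts, using $U(0)=0$.
\end{proof}

A set $\Gamma\subset\R^+\times\R^+$ is called \textit{monotone} if $(a,x),(a',x')\in\Gamma$ and $a<a'$ imply $x\le x'$.

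\begin{lemma}\label{lem:stab}
Assume (P) and let $\Gamma$ be monotone. For $i=1,2$, let $(n_i,N_i)$ solve \eqref{lin} with rate $u_i(t)q(s)$, where $0\le u_i\le p_1$, and put $A_i=A[n_i]$. Assume $A_2(0)>0$, and assume that for a.e.\ $t\le T$
\[
(A_2,u_2A_2)\in\Gamma,\qquad(\tilde A,u_1\tilde A)\in\Gamma,
\]
where $\tilde A$ is a function with $|\tilde A-A_1|\le\eta$. Then, with $C=C(T,p_1,q,n_2(0))$,
\[
\sup_{t\le T}\Big(d_t+\Big|\int_0^t(N_1-N_2)\Big|\Big)\le C(d_0+\eta).
\]
\end{lemma}

\begin{proof}
We apply Lemma \ref{lem:ibp} with $v=u_1-u_2$, $b=q$ and $e=0$. By \eqref{bounds}, condition \eqref{omega} holds with
\begin{equation}\label{omegaq}
\omega(t)=2p_1t+\int_0^\infty q(s+t)\,n_2(0,s)\,\dd s,
\end{equation}
and $A_2\ge a_0:=e^{-p_1T}A_2(0)$.

Let $\xi:=\tilde A-A_2$. We have $vA_2=(u_1\tilde A-u_2A_2)-u_1\xi$, so monotonicity gives
\begin{equation}\label{sign}
v\le\frac{p_1}{a_0}|\xi|\quad\text{if }\xi<0,\qquad v\ge-\frac{p_1}{a_0}|\xi|\quad\text{if }\xi>0.
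\end{equation}
Let $\dd q$ be the Stieltjes measure of $q$ on $(0,\infty)$. By Fubini's theorem and the Cauchy--Schwarz inequality,
\[
A_1-A_2=\int D\,\dd q,\qquad\kappa(t):=\int R\,\dd q=\int q^2n_2\,\dd s\in[a_0^2,1].
\]
Since $0\le R\le1$, integrating \eqref{ibp} against $\dd q$ gives
\[
\xi=-\kappa U+\rho,\qquad|\rho(t)|\le\eta+\int_{(0,t)}|U(t-s)|\,\dd q(s)+\sup_s|E(t,s)|.
\]
Where $\kappa|U|>|\rho|$, the numbers $\xi$ and $U$ have opposite signs and $|\xi|\le2|U|$. By \eqref{sign}, $|U|'\le(2p_1/a_0)|U|$ almost everywhere on that set.

Let $\lambda\ge2p_1/a_0$ and $\|f\|_\lambda:=\sup_{t\le T}e^{-\lambda t}|f(t)|$. The Lipschitz function $e^{-\lambda t}|U(t)|$ vanishes at $0$. Its derivative is nonpositive almost everywhere on the set where it exceeds $a_0^{-2}\|\rho\|_\lambda$. Therefore $\|U\|_\lambda\le a_0^{-2}\|\rho\|_\lambda$. The bounds on $\rho$ and $E$, together with \eqref{ibp}, now give
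\begin{align*}
a_0^2\|U\|_\lambda&\le\eta+d_0+o_\lambda\big(\|U\|_\lambda+\|d\|_\lambda\big),\\
\|d\|_\lambda&\le2\|U\|_\lambda+d_0+o_\lambda\big(\|U\|_\lambda+\|d\|_\lambda\big),
\end{align*}
where
\[
o_\lambda=\frac{p_1}\lambda+\int_{(0,\infty)}e^{-\lambda s}\dd q(s)+\sup_{t\le T}\int_0^te^{-\lambda(t-r)}\dd\omega(r).
\]
Since $\omega$ is continuous, $o_\lambda\to0$ as $\lambda\to\infty$. Fixing $\lambda$ large, we obtain $|U(t)|+d_t\le C(d_0+\eta)$ on $[0,T]$.

Finally $N_1-N_2=u_1(A_1-A_2)+vA_2$, and $|A_1-A_2|\le d_t$. By \eqref{Rvar} and \eqref{bounds}, the variation of $A_2=R(\cdot,0)$ is at most $\omega(T)-\omega(0)+p_1T$. An integration by parts then bounds $\int_0^tvA_2$ by $C\sup|U|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:wp}]
Existence is part of Theorem \ref{thm:limit}. Put $\psi(x):=x/\varphi(x)$. The potential depends only on $a=A[m]$, and we write
\[
V_a(x)=\int_1^x\Theta(\psi(y)/a)\,\dd y.
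\]
Let $a<a'$, and let $x,x'$ minimize $V_a,V_{a'}$ respectively. Then $(V_a-V_{a'})(x)\le(V_a-V_{a'})(x')$. Since $V_a-V_{a'}$ is strictly increasing, $x\le x'$. Hence the set
\begin{equation}\label{Gamma}
\Gamma_\infty:=\{(a,x):a>0,\ x\in\operatorname{conv}\argmin V_a\}
\end{equation}
is monotone. On $\argmin V_a$ we have $\varphi(x)=x/a$. A solution of \eqref{MTM} therefore solves \eqref{lin} with rate $uq$, where $u=N/A[n]\le p_1$ and $(A[n],N)\in\Gamma_\infty$. Lemma \ref{lem:stab} with $\eta=0$ gives the estimate and uniqueness. All the limits in Theorem \ref{thm:limit} then have the same deterministic pair $(n,N)$, which gives convergence in probability.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:smooth}]
Restarting at the last time up to which two solutions $n_1,n_2$ agree, we only need to prove that they agree on a short interval $[0,\tau]$. Below, $o(1)$ refers to $\tau\to0$.

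At a minimizer of $V_{n^0}$ we have $F'_{n^0}\le1$, hence $F'_{n^0}<1$. The map $(m,x)\mapsto F_m'(x)$ is continuous. So for $m$ near $n^0$, the function $F_m$ has exactly one fixed point $x[m]$ near this minimizer, and
\begin{equation}\label{lipx}
|x[m]-x[m']|\le C\|F_m-F_{m'}\|_\infty.
\end{equation}
For $m$ near $n^0$, all fixed points lie in one compact subset of $(0,\infty)$, on which $V_m$ is uniformly close to $V_{n^0}$. Thus every minimizer of $V_m$ is one of the points $x[m]$. If $V_{n^0}$ has one minimizer, then $|k_1-k_2|\le Cd_t$. Lemma \ref{lem:ibp} with $v=b=0$ and Gronwall's lemma give $d_t=0$.

Suppose there are two minimizers, continued as $x_-[m]<x_+[m]$. Let $u_i(t)$ be the mass that the $i$-th solution gives to $x_+[n_i(t)]$. Put
\[
\Delta[m]:=V_m(x_-[m])-V_m(x_+[m]),\qquad\xi:=\Delta[n_1]-\Delta[n_2],\qquad v:=u_1-u_2.
\]
We have $u_i=1$ where $\Delta[n_i]>0$ and $u_i=0$ where $\Delta[n_i]<0$. Therefore $v\xi\ge0$. Moreover $k_1-k_2=vb+e$, with
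\[
b(t,s)=p(s,x_+[n_2(t)])-p(s,x_-[n_2(t)]),\qquad|e|\le Cd_t.
\]
The derivative $\partial_tF_{n_2(t)}(x)=\int(\partial_sp-k_2p)\,n_2\,\dd s$ is bounded. By \eqref{lipx}, $b$ is Lipschitz, so \eqref{omega} holds with $\omega(t)=Ct$.

Between $x_\pm[n_1]$ and $x_\pm[n_2]$ we have $|V'_{n_1}|\le Cd_t$. With the mean value theorem, this gives
\[
\xi=\int_{x_-[n_2]}^{x_+[n_2]}(V'_{n_2}-V'_{n_1})\,\dd x+O(d_t^2)=\int_{x_-[n^0]}^{x_+[n^0]}\beta\,(F_{n_1}-F_{n_2})\,\dd x+o(1)d_t,
\]
where $\beta(x)=xF_{n^0}(x)^{-2}\,\Theta'(x/F_{n^0}(x))>0$. Define
\[
\hat q(s):=\int_{x_-[n^0]}^{x_+[n^0]}\beta(x)p(s,x)\,\dd x.
\]
This function is bounded, continuous and nondecreasing, with $\hat q(0)=0$. Thus $\xi=\int D\,\dd\hat q+o(1)d_t$. Let $\|\cdot\|$ be the supremum norm on $[0,\tau]$. Since $d_0=0$, \eqref{ibp} yields
\[
\xi=-\kappa U+\rho,\qquad\kappa=\int\hat q\,b\,n_2\,\dd s,\qquad\|\rho\|\le o(1)(\|U\|+\|d\|),\qquad\|d\|\le C\|U\|+o(1)\|d\|.
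\]

We claim that $\kappa(0)>0$. Indeed $b(0,\cdot)\ge0$ and $\int b(0,s)n^0\,\dd s=x_+[n^0]-x_-[n^0]>0$. Where $b(0,s)>0$ we have $p(s,x_+[n^0])>0$, and so $\hat q(s)>0$. By continuity, $\kappa\ge\kappa(0)/2$ on $[0,\tau]$.

Since $v\xi\ge0$, we have $|U|'\le0$ almost everywhere on $\{\kappa|U|>|\rho|\}$. Hence $\|U\|\le2\|\rho\|/\kappa(0)$. For small $\tau$ these inequalities force $U=0$ and $d_t=0$ on $[0,\tau]$. Convergence of the network follows as in Theorem \ref{thm:wp}.
\end{proof}

\subsection{Numerical scheme for MTM}

We assume (P) and keep the explicit upwind scheme of \cite{STV}. The essential change is that the root of the fixed-point equation is chosen by minimization. Let $n_j^0$ and $q_j$ be the averages of $n^0$ and $q$ on the cell $[(j-1)\Delta s,j\Delta s)$, $j\ge1$. Let $t^\ell=\ell\Delta t$, and let $n_\Delta^\ell$ be the piecewise constant function with values $n_j^\ell$.

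\begin{Alg}[MTM numerical scheme]\label{alg}
Choose $\Delta s\le1$ and $\Delta t\le(1/\Delta s+p_1)^{-1}$. For $\ell=0,1,\dots$:
\begin{enumerate}[1.]
\item Compute $A^\ell=\Delta s\sum_{j\ge1}q_jn_j^\ell$.
\item Take any $N^\ell\in\argmin V_{A^\ell}$, and set $n_0^\ell=N^\ell$.
\item For $j\ge1$, set $n_j^{\ell+1}=n_j^\ell-\frac{\Delta t}{\Delta s}(n_j^\ell-n_{j-1}^\ell)-\Delta t\,\varphi(N^\ell)q_jn_j^\ell$.
\end{enumerate}
\end{Alg}

The CFL condition gives $n_j^\ell\ge0$, and the identity $N^\ell=\varphi(N^\ell)A^\ell$ gives conservation of mass. If $n^0\in\Pp$ then $A^0>0$. Since $q_j$ is nondecreasing, $A^{\ell+1}\ge(1-p_1\Delta t)A^\ell>0$. So the algorithm is well defined.

\begin{lemma}\label{lem:num}
Let $n^0\in\Pp\cap L^\infty$, and put $u(t)=\varphi(N^\ell)$ on $[t^\ell,t^{\ell+1})$. Let $\tilde n$ solve \eqref{lin} with rate $uq$ and datum $n^0$. Then $d(n_\Delta^\ell,\tilde n(t))\le C\sqrt{\Delta s}$ for $t\in[t^\ell,t^{\ell+1})$ with $t\le T$.
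\end{lemma}

\begin{proof}
For $s>0$ put $G(t,s)=\int_s^\infty\tilde n(t)$ and $R(t,s)=\int_s^\infty q\tilde n(t)$. For $s\le0$ put $G=1$ and $R=0$. Then
\begin{equation}\label{Gc}
G(t,s)=G(0,s-t)-\int_0^tu(r)R(r,s-t+r)\,\dd r.
\end{equation}
By \eqref{bounds}, \eqref{Rvar} and \eqref{omegaq}, $G$ is Lipschitz, and $R$ is Lipschitz on $\{s>0\}$. The constants depend only on $p_1$ and $\|n^0\|_\infty$.

For $j\in\mathbb Z$, define $G_j^\ell$ and $R_j^\ell$ in the same way from $n^\ell_\Delta$, at $s=j\Delta s$. With $c=\Delta t/\Delta s$, summing the scheme gives
\[
G_j^{\ell+1}=(1-c)G_j^\ell+cG_{j-1}^\ell-\Delta t\,u(t^\ell)R_j^\ell,\qquad j\in\mathbb Z.
\]
Let $(B_\ell)$ be a random walk from $0$ with Bernoulli steps of parameter $c$. By induction,
\begin{equation}\label{Gd}
G_j^\ell=\E\Big[G^0_{j-B_\ell}-\Delta t\sum_{i<\ell}u(t^i)R^i_{j-B_{\ell-1-i}}\Big].
\end{equation}
By Doob's inequality, $Y:=\max_{t^i\le T}|B_i\Delta s-t^i|$ satisfies $\E Y\le2\sqrt{T\Delta s}$.

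Let $e_\ell=d(n_\Delta^\ell,\tilde n(t^\ell))$. We have $G_j^0=G(0,j\Delta s)$, and by \eqref{BV} and the monotonicity of the tails,
\[
|R_j^i-R(t^i,j\Delta s)|\le e_i,\qquad e_\ell\le\sup_j|G_j^\ell-G(t^\ell,j\Delta s)|+C\Delta s.
\]
For $r\in[t^i,t^{i+1})$, the points $(j-B_{\ell-1-i})\Delta s$ and $j\Delta s-t^\ell+r$ are at distance at most $Y+\Delta t$. They lie on the same side of $0$, except for $r$ in a set of total measure at most $2(Y+\Delta t)$. Subtracting \eqref{Gc} from \eqref{Gd}, we get
\[
e_\ell\le C(\E Y+\Delta s)+p_1\Delta t\sum_{i<\ell}e_i.
\]
The discrete Gronwall lemma and the Lipschitz continuity of $G$ in time finish the proof.
\end{proof}

\begin{theorem}[Convergence of the numerical scheme]\label{thm:num}
Assume (P) and $n^0\in\Pp\cap L^\infty$. Let $(n,N)$ be the solution of \eqref{MTM}. For every $T>0$ there is $C=C(T,p,n^0)$ such that
\[
\max_{t^\ell\le T}\Big(d(n_\Delta^\ell,n(t^\ell))+\Big|\Delta t\sum_{i<\ell}N^i-\int_0^{t^\ell}N\Big|\Big)\le C\sqrt{\Delta s}.
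\]
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:stab} with $n_1=\tilde n$, $n_2=n$, $\Gamma=\Gamma_\infty$, and $\tilde A=A^\ell=A[n_\Delta^\ell]$ on $[t^\ell,t^{\ell+1})$. By Lemma \ref{lem:num} we can take $\eta=C\sqrt{\Delta s}$. On that interval, the flux $uA[\tilde n]$ of $\tilde n$ differs from $N^\ell$ by at most $p_1\eta$. The triangle inequality concludes.
\end{proof}

\section{Bistable networks}\label{sec:bi}

We now describe the whole range $\Lambda>0$ in the bistable case. We assume (P) and
\begin{enumerate}
\item[(B)] there are $0<x_1<x_2$ such that $\psi(x)=x/\varphi(x)$ is strictly increasing on $[0,x_1]$ and on $[x_2,\infty)$, and strictly decreasing on $[x_1,x_2]$.
\end{enumerate}
The equation $\psi(x)=a$ then has three continuous branches: $x_-(a)\le x_1$ for $a\le\psi(x_1)$, $x_+(a)\ge x_2$ for $a\ge\psi(x_2)$, and $x_0(a)\in[x_1,x_2]$ for $\psi(x_2)\le a\le\psi(x_1)$. In the last range the two barriers are
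\[
h_-(a):=\int_{x_-(a)}^{x_0(a)}\Theta(\psi/a)\,\dd x,\qquad h_+(a):=-\int_{x_0(a)}^{x_+(a)}\Theta(\psi/a)\,\dd x.
\]
Both are continuous. As $a$ increases, $h_-$ decreases strictly to $0$ and $h_+$ increases strictly from $0$. Hence there is a unique $a_c$ such that
\[
h_-(a_c)=h_+(a_c)=:\Lambda_c>0.
\]
For $0<\Lambda<\Lambda_c$ we define thresholds $a^\downarrow<a_c<a^\uparrow$ by $h_+(a^\downarrow)=h_-(a^\uparrow)=\Lambda$. We write $A(t)=A[n(t)]$.

\begin{theorem}\label{thm:bistable}
Assume (P), (B) and $n^0\in\Pp$.
\begin{enumerate}[(a)]
\item If $\Lambda\ge\Lambda_c$, the only $\Lambda$-solution is the solution of \eqref{MTM}. Under the assumptions of Theorem \ref{thm:limit}, \eqref{conv} holds in probability for the whole sequence.
\item If $0<\Lambda<\Lambda_c$, every $\Lambda$-solution is a weak solution of \eqref{ITM}. It moves between a low phase, where $N=x_-(A)$ and $A\le a^\uparrow$, and a high phase, where $N=x_+(A)$ and $A\ge a^\downarrow$. It starts low if $A(0)<a^\uparrow$ and high if $A(0)>a^\uparrow$. It has finitely many jumps in bounded time. At positive times, upward jumps occur only when $A=a^\uparrow$, and downward jumps only when $A=a^\downarrow$. Two $\Lambda$-solutions with datum $n^0$ can separate only when one of them touches the threshold of its phase without jumping.
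\item Let $q=\chi_{\{s>\sigma\}}$ with $\sigma>0$, and suppose that all roots of $\psi(x)+\sigma x=1$ lie in $(x_1,x_2)$. If $\Lambda\ge\Lambda_c$, then $A(t)\to a_c$ as $t\to\infty$. If $0<\Lambda<\Lambda_c$, every $\Lambda$-solution jumps infinitely often, so $A$ takes both values $a^\downarrow$ and $a^\uparrow$ at arbitrarily large times. Different values of $\Lambda\in(0,\Lambda_c)$ give different solutions.
\end{enumerate}
\end{theorem}

The roots in (c) are the stationary fluxes of \eqref{ITM}.

\begin{remark}
Let $q$ be $\mathcal C^1$ with bounded derivative. Then $A'=\int q'n-\varphi(N)\int q^2n$ is continuous within a phase, so touching a threshold at $t>0$ without jumping requires $A'(t-)=0$. Suppose that $A(0)\ne a^\uparrow$ and that one $\Lambda$-solution meets the threshold of its current phase only with $A'(t-)\neq0$. By (b) this solution is unique, and the whole sequence of networks converges to it.
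\end{remark}

For part (c) we use the reduction to a delay equation from \cite{TCPS}.

\begin{lemma}\label{lem:long}
Let $n$ solve \eqref{lin} with rate $u(t)q(s)$, where $q=\chi_{\{s>\sigma\}}$. Let $\Gamma$ be a compact monotone set whose first projection and vertical sections are intervals. If $(A(t),N(t))\in\Gamma$ for a.e.\ large $t$, then $A(t)$ converges to a number $a$ with $(a,(1-a)/\sigma)\in\Gamma$.
\end{lemma}

\begin{proof}
For $t>\sigma$, conservation of mass gives $A(t)=1-\int_{t-\sigma}^tN$. Hence $A'(t)=N(t-\sigma)-N(t)$. Let $Q$ be a primitive of the monotone function whose graph is $\Gamma$. This function is multivalued on a countable set, and $A'=0$ almost everywhere on the preimage of that set. Therefore $(Q(A))'=NA'$ almost everywhere, and
\[
\frac{\dd}{\dd t}\Big(Q(A(t))+\frac12\int_{t-\sigma}^tN^2\Big)=-\frac12A'(t)^2.
\]
So $A'$ is square integrable at infinity, and the oscillation of $A$ on $[t-\sigma,t]$ tends to zero. Let $A(t_k)\to a$ with $t_k\to\infty$. Since $\Gamma$ is compact with convex sections, the limit $(1-a)/\sigma$ of the averages of $N$ on $[t_k-\sigma,t_k]$ lies in the section of $\Gamma$ over $a$. By monotonicity, at most one $a$ has this property.
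\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bistable}]
We have $V_a(x_-)-V_a(x_+)=h_+-h_-$. So the global minimizer is $x_-(a)$ for $a<a_c$ and $x_+(a)$ for $a>a_c$, and both are minimizers at $a_c$. For $\Lambda>0$ the point $x_0(a)$ is never $\Lambda$-stable, because $V_a$ decreases strictly away from it on at least one side. When $x_\pm(a)$ is not a global minimizer, it is $\Lambda$-stable exactly if $h_\pm(a)\ge\Lambda$. In that situation $h_\pm(a)<\Lambda_c$.

(a) For $\Lambda\ge\Lambda_c$ it follows that $\St_\Lambda=\St_\infty$. We conclude by Theorems \ref{thm:limit} and \ref{thm:wp}. The measure $\nu_t$ is determined by $A(t)$ and its mean $N(t)$, since it has at most two atoms.

(b) Now $x_-(a)$ is $\Lambda$-stable exactly for $a\le a^\uparrow$, and $x_+(a)$ exactly for $a\ge a^\downarrow$. Let $\vartheta(t)=\nu_t([x_2,\infty))$, so that $\vartheta=0$ for $t<0$. By (i), $\vartheta=0$ almost everywhere on $\{A<a^\downarrow\}$ and $\vartheta=1$ almost everywhere on $\{A>a^\uparrow\}$.

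Let $t\ge0$ with $A(t)<a^\uparrow$. We claim that near $t$ the function $\vartheta$ is a.e.\ equal to a nonincreasing function with values in $\{0,1\}$. This is clear if $A(t)<a^\downarrow$. Otherwise $h_-(A(t))>\Lambda$, and we can choose
\[
x_-(A(t))<y<z<x_0(A(t))\qquad\text{with}\qquad V_{A(t)}(z)-V_{A(t)}(y)>\Lambda.
\]
Near $t$, the low branch lies in $J(y,z)$ and the high branch in $J(z,y)$. By (ii), there is an interval $I\ni t$ with the following property for each $r\in I$. If $\vartheta<1$ on a set of positive measure in $I$ before $r$, then $\vartheta=0$ almost everywhere in $I$ after $r$. This proves the claim.

In the same way, near any $t$ with $A(t)>a^\downarrow$, the function $\vartheta$ is a.e.\ equal to a nondecreasing function with values in $\{0,1\}$. Every $t$ is in at least one of the two cases. Thus $\nu_t$ is a Dirac mass for a.e.\ $t$, and the jumps are locally finite. An upward jump at $t\ge0$ requires $A(t)\ge a^\uparrow$, which gives the initial phase. If $t>0$, the preceding low phase also gives $A(t)\le a^\uparrow$. Downward jumps are treated symmetrically.

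Finally, suppose that two solutions agree up to some time and then continue in the same phase. They agree until the next jump, by Lemma \ref{lem:stab} applied to the graph of $x_-$ or $x_+$. So they can separate only if one jumps and the other does not.

(c) For $\Lambda\ge\Lambda_c$, apply Lemma \ref{lem:long} to the closure of $\Gamma_\infty\cap\{a\le1\}$. If the limit $a$ were different from $a_c$, then $x=(1-a)/\sigma$ would lie on an outer branch and satisfy $\psi(x)+\sigma x=1$. This is excluded. For $0<\Lambda<\Lambda_c$, a solution with finitely many jumps eventually stays on the graph of $x_-$ or $x_+$, and Lemma \ref{lem:long} gives the same contradiction. Lastly, $\Lambda=h_-(A(t))$ at any upward jump time $t>0$, so the solution determines $\Lambda$.
\end{proof}

\subsection*{Example 1: A continuum of network limits}

Example 2 of \cite{STV}, which comes from \cite{TCPS}, has $q=\chi_{\{s>1\}}$ and
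\[
\varphi(x)=\frac{10x^2}{x^2+1}+\frac12,\qquad\psi(x)=\frac{2x(x^2+1)}{21x^2+1}.
\]
The derivative $\psi'$ has the sign of $21x^4-18x^2+1$. So (B) holds with $x_1^2=(9-\sqrt{60})/21$ and $x_2^2=(9+\sqrt{60})/21$. We have $\psi(x_1)+x_1<0.48$ and $\psi(x_2)+x_2>1.07$, so part (c) applies.

Thus, for each $n^0\in\Pp$, a continuum of distinct weak solutions of \eqref{ITM} arise as subsequential limits of \eqref{FNM}. At a fixed point we have $1-F_m'=\varphi\psi'$. Hence all these solutions jump at states where the invertibility condition still holds: the network leaves a continuous solution that could have been prolonged. For orientation only, a rough quadrature gives $a_c\approx0.195$ and $\Lambda_c\approx0.08$.

\subsection*{Example 2: A network limit that does not solve ITM}

Assume (B) with $q=\chi_{\{s>\sigma\}}$ and $a_c<1$, as is the case for the function $\varphi$ above. Choose $\sigma$ so that $N^*:=(1-a_c)/\sigma$ lies strictly between $x_-(a_c)$ and $x_+(a_c)$ and differs from $x_0(a_c)$. The function
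\[
n^*(s)=N^*\exp\big(-N^*\max(s-\sigma,0)/a_c\big)
\]
is a probability density with $A[n^*]=a_c$. It is a stationary solution of \eqref{MTM}, with $\nu_t$ the probability measure on $\{x_-(a_c),x_+(a_c)\}$ of mean $N^*$. For $\Lambda\ge\Lambda_c$, the network started from $n^*$ converges to it. It does not solve \eqref{ITM}, because $\psi(N^*)\ne a_c$.

\section*{Conclusion and perspectives}

For the exponential kernel, we have answered at the level of the network the question of whether instantaneous transmission is a good approximation. Under the hypothesis $\sup\partial_Np<1$ of \cite{STV}, it is one as soon as $\eps\to0$ and $K\eps\to\infty$. Under strong excitation the formal limit \eqref{ITM} loses a parameter, namely $\log K/(K\eps)$, and its non-uniqueness reflects real differences between networks. When $K\eps\ll\log K$ the limit is \eqref{MTM}. For product coefficients this model is globally well-posed at every coupling strength, and it can be computed with an error bound.

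Several questions remain open. For general coefficients we do not know whether uniqueness for \eqref{MTM} survives a degenerate minimizer or three minimizers. The variable refractory period is covered by Theorem \ref{thm:limit} but not by our uniqueness theorems. For $0<\Lambda<\Lambda_c$ we have not determined what the network does when it touches a threshold tangentially. For $\Lambda=0$ our selection rule does not exclude the unstable branch, and we do not treat the limit conjectured in \cite{STV}, in which $K\to\infty$ is taken first. Finally, for other delay kernels the activity has memory, and we expect the barriers to be given by a variational problem instead of the explicit formula \eqref{V}.

\end{document}
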